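\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nh}{{\mathcal N}}
\newcommand{\Span}{{\rm Span}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\title{{\it A posteriori} error estimates for a simple eigenvalue of a
non-symmetric problem: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short proof of the {\it a posteriori} error estimates of
Conjungo Taumhas, Dusson, Ehrlacher, Lelièvre and Madiot for the matrix problem
$Bu=kAu$, with the same prefactors. As in their work, $A$ is invertible, $k$ is
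real and simple, and its approximation $k_N$ avoids the other eigenvalues; for the
eigenvalue estimate, $k_N$ is a two-sided Rayleigh quotient. The proof recovers the
approximate eigenvectors from their residuals by inverting $B-k_NA$ on the whole
space, and treats the case $k_N=k$ separately. The eigenvalue estimate becomes a
single substitution, independent of the eigenvector estimates. Lastly, for $B=I$ and
a skew-symmetric perturbation of a symmetric positive definite matrix, a parity
argument shows, under their gap condition, that the eigenvalue prefactor varies only
at second order. The second eigenvalue need not be simple.
\end{abstract}

\section{Introduction}

This note concerns residual bounds for the approximation of a simple eigenvalue $k$
of a non-symmetric problem $Bu=kAu$, and of its right and left eigenvectors. Such
bounds are needed in reduced basis methods, to select the basis and to assess the
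reduced solution. Criticality computations in neutronics are a typical
application~\cite{CDELM,Apollo}.

The main result of Conjungo Taumhas, Dusson, Ehrlacher, Lelièvre and
Madiot~\cite[Propositions~3.4 and~3.7]{CDELM} bounds the error on each eigenvector by
the corresponding residual, and the error on the eigenvalue by the product of the two
residuals, up to explicit constants called {\it prefactors}.\footnote{Statement
numbers and comparisons of proofs refer to the arXiv version of~\cite{CDELM}, of July
2023.} As noted there, the eigenvector bounds are closely related to those of Giani,
Grubi\v{s}i\'c, Mi\k{e}dlar and Ovall~\cite{GGMO}. We refer to~\cite{GC} for
estimators based on direct and adjoint residuals in a finite element setting, and
to~\cite{Parlett} for the two-sided Rayleigh quotient.

The proof in~\cite{CDELM}, which is the only one we know for these prefactors, works
on the invariant complements of the two eigenvectors. After three lemmas on spectral
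projectors, it derives a pseudo-inverse representation of the projected right vector,
and then another one for the left vector. Both are inserted in an expansion of the
eigenvalue error, in which two free coefficients are tuned to produce the projectors.

Our observation is that these representations can be bypassed. If $k_N=k$, there is
no eigenvalue error to estimate. If $k_N\neq k$, the hypotheses of~\cite{CDELM} say
exactly that $L=B-k_NA$ is invertible {\it on the whole space}. The approximate
eigenvectors $u_N,u_N^*$ are then given by their residuals $R_N,R_N^*$ as
$u_N=L^{-1}R_N$ and $u_N^*=L^{-T}R_N^*$. When $k_N$ is their Rayleigh quotient,
substitution yields
\[
 (k_N-k)\langle u_N^*,Au_N\rangle=\langle u_N^*,(B-kA)u_N\rangle
 =\langle R_N^*,L^{-1}(B-kA)L^{-1}R_N\rangle .
\]
This is the eigenvalue estimate, because the norm of $L^{-1}(B-kA)L^{-1}$ turns out to
be the prefactor of~\cite{CDELM}. Applying the resolvent to a residual is a classical
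device, used for instance to prove the residual form of the Bauer--Fike
theorem~\cite{BF}, \cite[Chapter~3]{Saad}. Our point is that, applied on both sides,
it loses nothing in the constant.

The note makes two contributions. First, we prove the three estimates in this way,
under the hypotheses of~\cite{CDELM} and with the same prefactors. The two eigenvector
estimates come from a single matrix and its transpose, so that their prefactors are
equal. Projectors serve only to define the constants of~\cite{CDELM} and to recognize
them. Second, in the perturbative setting of~\cite[Proposition~4.8]{CDELM}, we obtain
the second-order behavior of the eigenvalue prefactor from a parity argument. This
replaces three lemmas of explicit expansions, and removes the assumption that the
second eigenvalue is simple. We do not revisit the numerical range bound or the
numerical study of~\cite{CDELM}.

Section~\ref{sec:setting} sets up the problem and defines the prefactors. The error
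estimates are proved in Section~\ref{sec:apost}. Section~\ref{sec:sym}, which is not
needed for these proofs, deals with the perturbative result.

\section{Non-symmetric generalized eigenvalue problems}\label{sec:setting}

This section fixes the notation, which follows~\cite{CDELM}. We describe the reference
problem in Section~\ref{sec:ref}, and the quantities entering the estimates in
Section~\ref{sec:pref}.

\subsection{Reference problem}\label{sec:ref}

We write $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product of $\R^\Nh$,
$\|\cdot\|$ for the associated vector and operator norms, and $\sigma(\cdot)$ for the
spectrum. Let $A,B\in\R^{\Nh\times\Nh}$. The following is assumed throughout.

\begin{assumption}\label{ass}
The matrix $A$ is invertible, and $k$ is a real, algebraically simple eigenvalue of
$M=A^{-1}B$.
\end{assumption}

In~\cite{CDELM}, $k$ is moreover positive and of largest modulus, which the error
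estimates do not require. Let $u,u^*$ be unit vectors such that $Bu=kAu$ and
$B^Tu^*=kA^Tu^*$, and let $\tilde u^*=A^Tu^*/\|A^Tu^*\|$. Then $Mu=ku$ and
$M^T\tilde u^*=k\tilde u^*$.

The hyperplane $W=[\Span\{\tilde u^*\}]^\perp={\rm Ran}(M-kI)$ is invariant under $M$.
It does not contain $u$, since a solution of $(M-kI)v=u$ would contradict the
simplicity of $k$. Hence $\R^\Nh=\Span\{u\}\oplus W$, and the projector onto $W$
along $u$,
\[
 P=I-\frac{u(\tilde u^*)^T}{\langle u,\tilde u^*\rangle},
\]
commutes with $M$. Moreover, $(PMP)|_W=M|_W$ has spectrum $\sigma(M)\setminus\{k\}$.
The same statements hold for $M^T$, with $\tilde u^*$, $W^*=[\Span\{u\}]^\perp$ and
$P^*=P^T$ in place of $u$, $W$ and $P$.

\subsection{Residuals and prefactors}\label{sec:pref}

Let $u_N,u_N^*\in\R^\Nh$ and $k_N\in\R$. These may come from a reduced problem, but
they do not have to. Their residuals are
\[
 R_N=(B-k_NA)u_N,\qquad R_N^*=(B-k_NA)^Tu_N^*.
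\]
It is assumed in~\cite{CDELM} that $k_N$ lies neither in $\sigma((PMP)|_W)$ nor in
$\sigma((P^*M^TP^*)|_{W^*})$. By Section~\ref{sec:ref}, both conditions read
\begin{equation}\label{eq:hyp}
 k_N\notin\sigma(M)\setminus\{k\}.
\end{equation}
Under~\eqref{eq:hyp}, let $G$ be the matrix which vanishes on $u$ and equals
$((M-k_NI)|_W)^{-1}$ on $W$. Likewise, let $G^*$ vanish on $\tilde u^*$ and equal
$((M^T-k_NI)|_{W^*})^{-1}$ on $W^*$. These are the matrices written
$P(PMP-k_NI)^+P$ and $P^*(P^*M^TP^*-k_NI)^+P^*$ in~\cite{CDELM}. They depend
continuously on $k_N$ on the set~\eqref{eq:hyp}, in particular at $k_N=k$. The
prefactors of~\cite{CDELM} are
\begin{equation}\label{eq:prefactors}
 C_N^u=\|GA^{-1}\|,\qquad C_N^{u^*}=\|A^{-T}G^*\|,\qquad
 C_N^k=\|(G^*)^T(M-kI)GA^{-1}\|.
\end{equation}

\section{{\it A posteriori} error estimation}\label{sec:apost}

We prove the eigenvector estimates in Section~\ref{sec:vec} and the eigenvalue estimate
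in Section~\ref{sec:val}. Suppose that~\eqref{eq:hyp} holds and that $k_N\neq k$. Then
$L=B-k_NA=A(M-k_NI)$ is invertible, and
\begin{equation}\label{eq:key}
 u_N=L^{-1}R_N,\qquad u_N^*=L^{-T}R_N^*.
\end{equation}
We first express the prefactors in terms of $L^{-1}$.

\begin{lemma}\label{lem:pref}
If $k_N\notin\sigma(M)$, then $C_N^u=C_N^{u^*}=\|H\|$ and $C_N^k=\|K\|$, where
\[
 H=L^{-1}-\frac{u(u^*)^T}{\langle u^*,Lu\rangle},\qquad K=L^{-1}(B-kA)L^{-1}.
\]
\end{lemma}

\begin{proof}
Evaluating on $u$ and on $W$ shows that $G=P(M-k_NI)^{-1}=(M-k_NI)^{-1}P$. In the same
way, $G^*=P^T(M^T-k_NI)^{-1}=G^T$. Therefore $GA^{-1}=PL^{-1}$ and
$A^{-T}G^*=(PL^{-1})^T$. Since $L^Tu^*=(k-k_N)A^Tu^*$ is a nonzero multiple of
$\tilde u^*$, we have $P=I-u(u^*)^TL/\langle u^*,Lu\rangle$, that is, $PL^{-1}=H$.
Finally, $P(M-kI)P=M-kI$ gives
\[
 (G^*)^T(M-kI)GA^{-1}=(M-k_NI)^{-1}(M-kI)L^{-1}=L^{-1}A(M-kI)L^{-1}=K. \qedhere
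\]
\end{proof}

\subsection{Error estimates on the eigenvectors}\label{sec:vec}

\begin{proposition}[{\cite[Proposition~3.4]{CDELM}}]\label{prop:vec}
Under Assumption~\ref{ass}, for all $u_N,u_N^*\in\R^\Nh$ and all $k_N\in\R$
satisfying~\eqref{eq:hyp},
\[
 \inf_{v\in\Span\{u\}}\|u_N-v\|\le C_N^u\|R_N\|,\qquad
 \inf_{v^*\in\Span\{u^*\}}\|u_N^*-v^*\|\le C_N^{u^*}\|R_N^*\|.
\]
\end{proposition}

\begin{proof}
Let $k_N\neq k$. The matrices $H$ and $L^{-1}$ differ by a multiple of $u(u^*)^T$, so
that~\eqref{eq:key} gives
\[
 HR_N\in u_N+\Span\{u\},\qquad H^TR_N^*\in u_N^*+\Span\{u^*\}.
\]
Taking norms proves both estimates. The case $k_N=k$ follows by letting $k_N\to k$
with $u_N$ and $u_N^*$ fixed, since the right-hand sides of the estimates are
continuous in $k_N$.
\end{proof}

\subsection{Error estimate on the eigenvalue}\label{sec:val}

\begin{proposition}[{\cite[Proposition~3.7]{CDELM}}]\label{prop:val}
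Under Assumption~\ref{ass}, let $u_N,u_N^*\in\R^\Nh$ be such that
$\langle u_N^*,Au_N\rangle\neq0$, and assume that
$k_N=\langle u_N^*,Bu_N\rangle/\langle u_N^*,Au_N\rangle$ satisfies~\eqref{eq:hyp}.
Then
\[
 |k_N-k|\le C_N^k\,\frac{\|R_N\|\,\|R_N^*\|}{|\langle u_N^*,Au_N\rangle|}.
\]
\end{proposition}

\begin{proof}
We may assume that $k_N\neq k$. By the definition of $k_N$ and by~\eqref{eq:key},
\begin{equation}\label{eq:identity}
 (k_N-k)\langle u_N^*,Au_N\rangle=\langle u_N^*,(B-kA)u_N\rangle
 =\langle R_N^*,KR_N\rangle,
\end{equation}
and the last term is at most $\|K\|\,\|R_N\|\,\|R_N^*\|$ in absolute value.
\end{proof}

This completes the proof of the main result of~\cite{CDELM}.

\begin{remark}
Identity~\eqref{eq:identity} uses no eigenvector, and requires only that $L$ be
invertible. Although $\|L^{-1}\|$ blows up as $k_N\to k$, the norms of $H$ and $K$
remain bounded under Assumption~\ref{ass}, by Lemma~\ref{lem:pref}. Indeed, $H$ is
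$L^{-1}$ with its pole at $k$ removed, and in $K$ the factor $B-kA$ annihilates that
pole on both sides.
\end{remark}

\begin{remark}\label{rem:transpose}
By continuity, the relations $G^*=G^T$ and $C_N^u=C_N^{u^*}$ also hold for $k_N=k$.
\end{remark}

\section{Connections with the symmetric case}\label{sec:sym}

We now compare $C_N^k$ with its value for a nearby symmetric problem. As
in~\cite[Section~4.1.3]{CDELM}, we take $\Nh\ge2$ and
\begin{equation}\label{eq:pert}
 B=I,\qquad A^\varepsilon=S+\varepsilon T,\qquad
 S\text{ symmetric positive definite},\qquad T^T=-T.
\end{equation}
We denote by $k_S\ge k_{S,2}\ge\dots\ge k_{S,\Nh}>0$ the eigenvalues of $S^{-1}$, and
we fix $k_N$, independent of $\varepsilon$, such that
\begin{equation}\label{eq:gap}
 k_S\ge k_N>k_{S,2}.
\end{equation}

We use the following standard result~\cite[Chapter~II, \S1]{Kato}. The eigenvalues of
an analytic family of matrices vary continuously, and an algebraically simple
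eigenvalue is locally analytic, together with its spectral projector. Thus, for small
real $\varepsilon$, the matrix $M^\varepsilon=(A^\varepsilon)^{-1}$ has exactly one
eigenvalue $k^\varepsilon$ near $k_S$. It is simple, and real by uniqueness, and
condition~\eqref{eq:hyp} holds. We mark the associated objects with a superscript
$\varepsilon$. In particular, $k^\varepsilon$ and the spectral projector
$I-P^\varepsilon$ are analytic. Since $G^\varepsilon$ commutes with $M^\varepsilon$,
Remark~\ref{rem:transpose} and~\eqref{eq:prefactors} give
\begin{equation}\label{eq:X}
 C_N^{k,\varepsilon}=\|X^\varepsilon\|,\qquad
 X^\varepsilon=(G^\varepsilon)^2(k^\varepsilon I-M^\varepsilon)M^\varepsilon.
\end{equation}

\subsection{Symmetric case}\label{sec:zero}

We recall the computation of~\cite[Section~4.1.1]{CDELM}. In an orthonormal eigenbasis
of $S$, the matrix $X^0$ is diagonal, with entries $0$ and $f(k_{S,i})$,
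$2\le i\le\Nh$, where
\[
 f(x)=\frac{x(k_S-x)}{(k_N-x)^2}
 =\frac{x}{k_N-x}\left(1+\frac{k_S-k_N}{k_N-x}\right).
\]
By~\eqref{eq:gap}, $f$ is positive and increasing on $(0,k_N)$. Hence $X^0$ is
symmetric positive semidefinite, and
\[
 \|X^0\|=C_N^{k,\rm sym}:=\frac{k_{S,2}(k_S-k_{S,2})}{(k_N-k_{S,2})^2}>0.
\]

\subsection{A perturbative approach}

The upper bound in the next lemma is the operator norm case of an inequality of Bhatia
and Zhan~\cite{BZ}. We include a proof for completeness.

\begin{lemma}\label{lem:BZ}
If $X$ is symmetric positive semidefinite and $Y$ is skew-symmetric, then
\[
 \|X\|^2\le\|X+Y\|^2\le\|X\|^2+2\|Y\|^2.
\]
\end{lemma}

\begin{proof}
The first inequality holds because $X$ is the symmetric part of $X+Y$. Let $c=\|X\|$
and let $v$ be a unit vector. Since $\langle v,Yv\rangle=0$,
\[
 2\langle Xv,Yv\rangle=2\langle(X-cI)v,Yv\rangle\le\|(X-cI)v\|^2+\|Yv\|^2 .
\]
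Thus $\|(X+Y)v\|^2\le\|Xv\|^2+\|(X-cI)v\|^2+2\|Y\|^2$. The first two terms add up to
at most $c^2$, because $x^2+(x-c)^2\le c^2$ for $x\in[0,c]$.
\end{proof}

The following statement is~\cite[Proposition~4.8]{CDELM}, without the assumption made
there that $k_{S,2}$ is simple.

\begin{proposition}
Under~\eqref{eq:pert} and~\eqref{eq:gap}, as $\varepsilon\to0$,
\[
 C_N^{k,\varepsilon}=C_N^{k,\rm sym}+O(\varepsilon^2).
\]
\end{proposition}

\begin{proof}
For small $\varepsilon$, the matrix
$D^\varepsilon=M^\varepsilon-k_NI+(I-P^\varepsilon)$ is invertible: it coincides with
$M^\varepsilon-k_NI$ on $W^\varepsilon$, and multiplies $u^\varepsilon$ by
$k^\varepsilon-k_N+1>0$. Consequently
$G^\varepsilon=(D^\varepsilon)^{-1}P^\varepsilon$, and $X^\varepsilon$ is analytic near
$\varepsilon=0$.

Changing the sign of $\varepsilon$ transposes $M^\varepsilon$. It therefore preserves
$k^\varepsilon$ and transposes $P^\varepsilon$. As $M^\varepsilon$ and $P^\varepsilon$
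commute, it also transposes $G^\varepsilon$ and $X^\varepsilon$. From
$X^{-\varepsilon}=(X^\varepsilon)^T$ we deduce that
\[
 X^\varepsilon=X^0+\varepsilon Y+O(\varepsilon^2)\quad\text{with}\quad Y^T=-Y.
\]
Lemma~\ref{lem:BZ} and Section~\ref{sec:zero} give
$\|X^0+\varepsilon Y\|=C_N^{k,\rm sym}+O(\varepsilon^2)$, and the result follows
from~\eqref{eq:X}.
\end{proof}

\end{document}
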